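# The Radius of Stability of a Random Schur Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial with all roots inside the unit circle keeps them there under small changes of its coefficients. We ask how small the changes must be for a typical such polynomial, drawn uniformly from the monic Schur-stable polynomials of degree $n$ with real or with complex coefficients. As $n\to\infty$, the Euclidean distance to the nearest unstable monic polynomial has order $n^{-7/4}$, and we find its limit law in closed form in both cases. For complex coefficients, $n^{7/4}$ times the distance converges in distribution to $c\,\mathcal E W^{1/4}$, where $c\approx0.6824$ and $\mathcal E,W$ are independent standard exponential variables. In any fixed $l^p$ norm the order is $n^{-9/4+1/p}$. With probability tending to one, stability is lost at a root at distance $n^{-7/4+o(1)}$ from the circle, although the outermost root is much closer, at a distance of order $n^{-2}$.

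## 1 Introduction

The set of Schur-stable polynomials has been studied from two directions. In robust control one fixes a member of the set and computes its *radius of stability*, the distance to the nearest unstable polynomial. Qiu and Davison [12] do so by a search along the boundary of the stability domain, and Hitz and Kaltofen [8] give polynomial-time algorithms for the Euclidean norm. In statistics and signal processing one treats the whole set as a probability space. Its volume is known [7], and it can be sampled uniformly [9, 1]. For complex coefficients, the roots of a uniform sample are distributed as the eigenvalues of a random unitary matrix with one row and column removed [19].

We connect the two by asking what the algorithms of [8] return on a typical input. This is a question of the kind that Demmel [6] raised for ill-posed numerical problems, but we have not found it asked for the stability region. Let $f$ be uniform among the monic Schur-stable polynomials of degree $n$, and let $r_2(f)$ be its Euclidean radius of stability. We prove that, as $n\to\infty$,

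$$
n^{7/4}r_2(f)\Rightarrow c\,\mathcal E\,W_{\mathbb C}^{1/4},
\qquad
(n/2)^{7/4}r_2(f)\Rightarrow c\,\mathcal E\,W_{\mathbb R}^{1/4}
$$

in the complex and the real case, respectively. Here

$$
c=\frac{2\,\Gamma(3/4)}{\pi\,G(3/2)^2}\approx0.6824,
$$

and $G$ is the Barnes function. The variables $\mathcal E$ and $W_{\mathbb C}$ are exponential with mean one. The variable $W_{\mathbb R}$ is the product of a Gamma$(7/8)$ variable of unit scale and a Beta$(5/8,1/8)$ variable. All of these factors are independent.

By a formula of [8], the complex problem concerns the minimum of $|f|$ on the unit circle. The closest results we know are those of Yakir and Zeitouni [18] and Cook and Nguyen [4], who obtain an exponential limit law for this minimum when the coefficients are independent. Stability makes the coefficients strongly dependent, and both the order and the law change. For our complex $f$ the *maximum* modulus is known: it is $n^{1+o(1)}$, with much finer information in [2]. Since $\log|f|$ is asymptotically a centered Gaussian field, one might expect the minimum to be $n^{-1+o(1)}$. Its order is in fact $n^{-5/4}$.

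Our method is to split one or two roots off $f$. This expresses statistics of the small values of $f$ through positive moments of a stable polynomial of lower degree. We evaluate these with the Killip–Nenciu models [11] and Fisher–Hartwig asymptotics [17, 5]. The roots that are cheapest to destabilize turn out to form a Poisson process with a random rate. An invariance argument gives the Poisson structure, as a different one does in [18]. A second moment calculation, in the spirit of Webb [16], identifies the rate as the mass of a Gaussian multiplicative chaos. Formulas of Remy [13] and of Remy and Zhu [14] then give its law.

Section 2 collects notation and moment estimates, and section 3 treats the cheapest root. Sections 4 and 5 deduce the two limit laws. Section 6 covers other norms and locates the root at which stability is lost. Four technical proofs are in the appendix.

## 2 Preliminaries

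Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let $\mathcal S_n\subset\mathbb K^n$ be the set of monic polynomials of degree $n$ over $\mathbb K$ with all roots in the open unit disc, and let $V_n$ be its volume. For $f\in\mathcal S_n$ and $1\le p\le\infty$, let $r_p(f)$ be the $l^p$ distance, in coefficient space, from $f$ to $\mathbb K^n\setminus\mathcal S_n$.

**Problem 1** *For $f$ uniform in $\mathcal S_n$, find the order and the limit law of $r_p(f)$ as $n\to\infty$.*

Theorem 1 of [8], whose proof applies to either field and any norm, gives

$$
r_p(f)=\min_{|\alpha|=1}r_p(f,\alpha),\qquad
r_p(f,\alpha)=\min\{\|\delta\|_p:\ \delta\in\mathbb K[z],\ \deg\delta<n,\ \delta(\alpha)=f(\alpha)\}. \tag{1}
$$

Put $\mu(f)=\min_{|z|=1}|f(z)|$. For $\mathbb K=\mathbb C$, Theorem 2 of [8] gives $r_2(f)=\mu(f)/\sqrt n$.

The following notation lets us treat both fields together.

| $\mathbb K$ | $d$ | $I$ | $P_\zeta(z)$ | $\sigma(\theta)$ |
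|---|---|---|---|---|
| $\mathbb C$ | $1$ | $(0,2\pi)$ | $z-\zeta$ | $1$ |
| $\mathbb R$ | $2$ | $(0,\pi)$ | $(z-\zeta)(z-\bar\zeta)$ | $2\sin\theta$ |

We write $\zeta=(1-w)e^{i\theta}$, so that $|P_\zeta'(\zeta)|=(1-w)^{d-1}\sigma(\theta)$. Sums over roots include only those with $\theta\in I$. We also set

$$
\Delta(\theta,\theta')=|P_{e^{i\theta}}(e^{i\theta'})|,\qquad
\lambda(\theta)=\tfrac14G(3/2)^2\sigma(\theta)^{-1/4}.
$$

The letter $J$ denotes a compact subinterval of $I$, the letter $C$ a constant that may change from line to line, and $\Rightarrow$ convergence in distribution.

We recall the standard description of the uniform law [7, 9]. For a polynomial $\Phi$ of degree $k$ put $\Phi^*(z)=z^k\overline{\Phi(1/\bar z)}$. The Szegő recursion

$$
\Phi_0=1,\qquad \Phi_{k+1}=z\Phi_k-\bar a_k\Phi_k^*,\qquad a_k\in\mathbb K,\ |a_k|<1, \tag{2}
$$

maps $(a_0,\dots,a_{n-1})$ bijectively to $\Phi_n\in\mathcal S_n$; see [15]. The step $(\Phi_k,a_k)\mapsto\Phi_{k+1}$ has Jacobian

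$$
(1-|a_k|^2)^k\quad(\mathbb K=\mathbb C),\qquad
(1-a_k)^{\lceil k/2\rceil}(1+a_k)^{\lfloor k/2\rfloor}\quad(\mathbb K=\mathbb R). \tag{3}
$$

From now on the $a_k$ are independent with densities proportional to (3). Then every $\Phi_m$ is uniform in $\mathcal S_m$. Integrating (3) gives $V_{k+1}/V_k=\pi/(k+1)$ in the complex case, and $V_{k+1}/V_k\sim\sqrt{2\pi/k}$ in the real case.

Our basic tool is the following splitting formula.

**Lemma 1** *Let $f$ be uniform in $\mathcal S_n$ and $q$ uniform in $\mathcal S_{n-d}$. For measurable $F\ge0$,*

$$
\mathbb E\sum_{f(\zeta)=0}F(\zeta,f/P_\zeta)
=\kappa_n\,\mathbb E\int_I\int_0^1F(\zeta,q)\,\sigma(\theta)\,|q(\zeta)|^2(1-w)^d\,dw\,d\theta,
$$

*where $\kappa_n=d\cdot V_{n-d}/V_n\sim n/\pi$.*

PROOF: The Jacobian of multiplication of two monic polynomials is their resultant, up to sign. Over either field, the real Jacobian of $(P_\zeta,q)\mapsto P_\zeta q$ is therefore $|q(\zeta)|^2$. The volume element for the coefficients of $P_\zeta$ is $(1-w)\,dw\,d\theta$ in the complex case. In the real case it is $4\operatorname{Im}\zeta$ times this. □

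Put $Y_m(\theta)=|\Phi_m(e^{i\theta})|$. We need upper bounds for its moments, and the exact asymptotics of a few of them.

**Lemma 2** *For $m\ge2$, $0\le u\le2$ and $\theta\in I$,*

$$
\mathbb E\,Y_m(\theta)^u\le Cm^{u^2/4}\sigma(\theta)^{-u+u^2/4},\qquad
\mathbb E\int_0^{2\pi}Y_m^2\le Cm\log m .
$$

*For $\theta,\theta'\in J$ we have $\mathbb E\,Y_m(\theta)Y_m(\theta')\le C_J\,m^{1/2}|\theta-\theta'|^{-1/2}$.*

PROOF: See appendix 8.1. □

Let $\mathbf s(f)=(s_1,s_2,\dots)$ be the sequence of power sums of all the roots of $f$, and put $\mathbf h_\theta=\frac12\mathbf s(P_{e^{i\theta}})$. Let $\mathbf g=(g_1,g_2,\dots)$ consist of independent centered Gaussian variables in $\mathbb K$ with $\mathbb E|g_k|^2=k$, rotation invariant if $\mathbb K=\mathbb C$. A *test function* is a bounded Lipschitz function of finitely many terms of a sequence.

**Lemma 3** *For every test function $H$ and almost all $\theta,\theta'\in I$, as $m\to\infty$,*

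$$
\begin{aligned}
\mathbb E\,H(\mathbf s(\Phi_m))&\to\mathbb E\,H(\mathbf g),\\
m^{-1/4}\,\mathbb E\big[Y_m(\theta)H(\mathbf s(\Phi_m))\big]&\to\pi\lambda(\theta)\,\mathbb E\,H(\mathbf g-\mathbf h_\theta),\\
m^{-1/2}\,\mathbb E\big[Y_m(\theta)Y_m(\theta')\big]&\to\pi^2\lambda(\theta)\lambda(\theta')\Delta(\theta,\theta')^{-1/2}.
\end{aligned}
$$

PROOF: See appendix 8.2. □

## 3 The Cheapest Root

From here on $f$ is uniform in $\mathcal S_n$. We use three scales,

$$
\epsilon=n^{-5/4},\qquad R=n^{-4/3},\qquad \rho=n^{-7/5}.
$$

A root $\zeta=(1-w)e^{i\theta}$ of $f$ is called *outer* if $\theta\in I$ and $w\le\rho$. Its *cost* is

$$
t(\zeta)=w\,|f'(\zeta)|/\epsilon .
$$

To first order, $\epsilon\,t(\zeta)$ is the change in the value of $f$ needed to move $\zeta$ to the circle. We begin with a linearized form of Problem 1.

**Problem 2** *Find the limit law of the least cost $t_*$ of an outer root (with $t_*=\infty$ if there is none).*

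The answer involves a Gaussian multiplicative chaos. Put

$$
X_K(\theta)=\operatorname{Re}\sum_{k\le K}\frac{g_k}{k}e^{-ik\theta},\qquad
\Lambda_J=\lim_{K\to\infty}\int_J\lambda(\theta)\,e^{X_K(\theta)-\frac12\mathbb EX_K(\theta)^2}\,d\theta .
$$

The covariance of $X_K$ tends to $-\frac12\log\Delta$, and on $J^2$ it is at most $C_J-\frac12\log|\theta-\theta'|$. The integrals thus form a martingale bounded in $L^2$, and the limit exists. For $k\le K$, weighting by $e^{X_K(\theta)}$ shifts $g_k$ by the $k$-th term of $\mathbf h_\theta$. Hence, for test functions $H$,

$$
\mathbb E\Lambda_J^2=\iint_{J^2}\frac{\lambda(\theta)\lambda(\theta')}{\Delta(\theta,\theta')^{1/2}}\,d\theta\,d\theta',\qquad
\mathbb E[\Lambda_JH(\mathbf g)]=\int_J\lambda(\theta)\,\mathbb EH(\mathbf g+\mathbf h_\theta)\,d\theta. \tag{4}
$$

Let $\Lambda$ be the increasing limit of $\Lambda_J$ as $J$ exhausts $I$. Its law is given in (10) and (11) below. In particular, $0<\Lambda<\infty$ almost surely.

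To apply Lemma 1 we must control the variation of the cofactor near the circle. For $q$ uniform in $\mathcal S_{n-d}$ or in $\mathcal S_{n-2d}$, put

$$
Y(\theta)=|q(e^{i\theta})|,\qquad
D(\theta)=\max_{|z-e^{i\theta}|\le R}|q(z)-q(e^{i\theta})|,\qquad
Z=2n^{1/5}+4n^{1/20}D .
$$

In $L^2$ of the circle, $\|q^{(j)}\|\le n^j\|q\|$, so Taylor's formula gives $\|D\|\le(e^{nR}-1)\|q\|$. By Lemma 2, $\mathbb E\|D\|^2=O(n^{1/3}\log n)$. Therefore

$$
\mathbb E\Big(\int_IZ\Big)^2=O(n^{2/5}+n^{13/30}\log n)=o(n^{1/2}). \tag{5}
$$

Call $\theta$ *good* for $q$ if $Y\ge n^{1/5}$ and $D\le n^{-1/20}Y$. Call an outer root $\zeta$ *regular* if its argument is good for $f/P_\zeta$. For large $n$ and all $a,x>0$ we have

$$
\int_0^\rho\mathbf 1\{aw|q(\zeta)|\le x\}\,a|q(\zeta)|^2\,dw\le
\begin{cases}x\,(Y+Z)&\text{if $\theta$ is good},\\ x\,Z&\text{otherwise.}\end{cases} \tag{6}
$$

Indeed, for good $\theta$ the integral is at most $x(Y+D)^2/(Y-D)\le x(Y+4D)$. For any $\theta$ it is at most

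$$
\frac1a\int_0^\infty\min\big(a(Y+D),\,x/w\big)^2dw=2x(Y+D),
$$

and $2(Y+D)\le Z$ when $\theta$ is not good.

**Lemma 4** *Fix $T>0$ and $J$.*

a) *The expected number of irregular outer roots of cost at most $T$ tends to zero.*

b) *For a Borel set $B\subset I$, the expected number of outer roots with $\theta\in B$ and cost at most $T$ is at most $CT\int_B\sigma^{-3/4}+o(1)$.*

c) *Let $\phi$ be a continuous function of compact support on $[0,\infty)$, or the indicator of a bounded interval. Let $F_n$ be uniformly bounded measurable functions. Then, with $q$ uniform in $\mathcal S_{n-d}$,*

$$
\mathbb E\sum_{\zeta\text{ outer},\ \theta\in J}\phi(t(\zeta))\,F_n(\theta,f/P_\zeta)
=\frac{n^{-1/4}}{\pi}\Big(\int_0^\infty\phi\Big)\int_J\mathbb E\big[Y(\theta)F_n(\theta,q)\big]\,d\theta+o(1).
$$

PROOF: Apply Lemma 1, noting that $\kappa_n\epsilon\sim n^{-1/4}/\pi$. A cost of at most $T$ implies $\sigma w|q(\zeta)|\le2T\epsilon$, so (6) applies with $a=\sigma$ and $x=2T\epsilon$. By (5), the terms containing $Z$ contribute $o(1)$. This proves a), and b) follows from Lemma 2 with $u=1$.

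For the same reason, only good $\theta$ matter in c). Uniformly for good $\theta\in J$ and $w\le\rho$, we have $|q(\zeta)|=(1+o(1))Y$ and $t(\zeta)=(1+o(1))w\sigma Y/\epsilon$. Moreover $\rho\sigma Y/\epsilon\ge\sigma n^{1/20}\to\infty$. Thus

$$
\int_0^\rho\phi(t(\zeta))\,\sigma|q(\zeta)|^2(1-w)^d\,dw=\epsilon Y\Big(\int_0^\infty\phi+o(1)\Big).
$$

Now multiply by $F_n$ and integrate. The error is negligible because $\mathbb E\int_JY=O(n^{1/4})$. The other values of $\theta$ can be restored because $Y\le Z$ there. □

**Theorem 1** *For every $x>0$, $\mathbb P(t_*>x)\to\mathbb E\,e^{-x\Lambda}$. That is, $t_*\Rightarrow\mathcal E/\Lambda$, with $\mathcal E$ standard exponential and independent of $\Lambda$.*

PROOF: Fix $J$. Let $\Xi_n$ be the point process on $[0,\infty)$ formed by the costs of the outer roots with $\theta\in J$, and put $N_n(T)=\Xi_n[0,T]$. By Lemmas 3 and 4, the pairs $(\Xi_n,\mathbf s(f))$ are tight for the vague and product topologies. Let $(\Xi,\mathbf g)$ be a subsequential limit, and put $N(T)=\Xi[0,T]$.

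*The conditional mean.* Let $H$ be a test function. If $f=P_\zeta q$ with $\zeta$ outer, then $H(\mathbf s(f))=H(\mathbf s(q)+2\mathbf h_\theta)+O(\rho)$. Lemma 4c), Lemma 3 and (4), with Lemma 2 for dominated convergence, give

$$
\mathbb E[N_n(T)H(\mathbf s(f))]\to T\int_J\lambda(\theta)\,\mathbb EH(\mathbf g-\mathbf h_\theta+2\mathbf h_\theta)\,d\theta
=T\,\mathbb E[\Lambda_JH(\mathbf g)]. \tag{7}
$$

The case $H=1$ shows that $\Xi$ has no fixed atoms. So $N_n(T)\Rightarrow N(T)$ along the subsequence, jointly with the power sums.

*The second moment.* Let $N_n'(T)$ count only the regular roots. If $\zeta$ is regular, then $f/P_\zeta$ has no zero within distance $R$ of $e^{i\theta}$. For any other outer root $\zeta'=(1-w')e^{i\theta'}$ it follows that

$$
|P_{\zeta'}(\zeta)|=|P_\zeta(\zeta')|=(1+O(\rho/R))\,|P_{e^{i\theta}}(\zeta')|=(1+O(\rho/R))\,\Delta(\theta,\theta'). \tag{8}
$$

Apply Lemma 1 twice, writing $f=P_\zeta P_{\zeta'}q$. Put $a=\sigma(\theta)\Delta$ and $a'=\sigma(\theta')\Delta$. Where (8) holds, the resulting weight is

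$$
(1+o(1))\,(n/\pi)^2\cdot a|q(\zeta)|^2\cdot a'|q(\zeta')|^2 ,
$$

and the two costs are $(1+o(1))\,aw|q(\zeta)|/\epsilon$ and $(1+o(1))\,a'w'|q(\zeta')|/\epsilon$. We bound each radial integral by (6) with $x=(1+o(1))T\epsilon$. By (5), Lemmas 2 and 3, and (4),

$$
\mathbb E\,N_n'(T)(N_n'(T)-1)\le(1+o(1))\frac{T^2}{\pi^2n^{1/2}}\,\mathbb E\Big(\int_J(Y+Z)\Big)^2\to T^2\,\mathbb E\Lambda_J^2 .
$$

Since $\mathbb E(N_n(T)-N_n'(T))\to0$, the variables $N_n(T)$ are uniformly integrable. So (7) gives $\mathbb E[N(T)\mid\mathbf g]=T\Lambda_J$. Fatou's lemma gives $\mathbb EN(T)^2\le T^2\mathbb E\Lambda_J^2+T\,\mathbb E\Lambda_J$. Together these yield

$$
\mathbb E\big(N(T)/T-\Lambda_J\big)^2\le\mathbb E\Lambda_J/T. \tag{9}
$$

*Uniformity of the costs.* Let $\phi$ and $\psi\ge0$ be continuous and supported in $[0,T/2]$, with $\int\phi=0$. Summing over outer roots with argument in $J$, put

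$$
\Sigma_n=\sum_\zeta\phi(t(\zeta))\exp\Big(-\sum_{\zeta'\ne\zeta}\psi(t(\zeta'))\Big).
$$

With $q=f/P_\zeta$ we have $t(\zeta')=w'|q'(\zeta')||P_\zeta(\zeta')|/\epsilon$. Let $\Sigma_n'$ be obtained by replacing $P_\zeta$ with $P_{e^{i\theta}}$ in this expression. Its exponential factor depends only on $(\theta,q)$, so $\mathbb E\Sigma_n'\to0$ by Lemma 4c).

When $N_n(T)=N_n'(T)$, (8) gives $|\Sigma_n-\Sigma_n'|\le o(1)N_n(T)^2$. So the difference tends to zero in probability. Both sums are bounded by $N_n(T)\max|\phi|$, which is uniformly integrable, and hence $\mathbb E\Sigma_n\to0$. As $\Sigma_n$ is a vaguely continuous function of $\Xi_n$,

$$
\mathbb E\sum_{t\in\Xi}\phi(t)\exp\Big(-\int\psi\,d(\Xi-\delta_t)\Big)=0,
$$

where $\delta_t$ is the unit mass at $t$.

Here $T$ is arbitrary, and Laplace functionals determine finite measures on the space of point configurations. So for every bounded measurable $F$, the quantity $\mathbb E\sum_{t\in\Xi}\phi(t)F(\Xi-\delta_t)$ depends on $\phi$ only through $\int\phi$.

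This property is known to characterize mixed Poisson processes [10], and the part we need is short. Condition on $N(T)=k$ and list the points of $[0,T]$ in random order. The property says that the first point is uniform and independent of the rest. By symmetry, all $k$ points are independent and uniform. Therefore

$$
\mathbb P(N(x)=0)=\mathbb E\,(1-x/T)^{N(T)}\qquad(T>x).
$$

Letting $T\to\infty$ and using (9), we get $\mathbb P(N(x)=0)=\mathbb Ee^{-x\Lambda_J}$. This value does not depend on the subsequence. Finally let $J$ exhaust $I$. The omitted roots are controlled by Lemma 4b), since $\sigma^{-3/4}$ is integrable. □

## 4 The Radius of Stability – Complex Coefficients

We must now show that every very small value of $|f|$ on the circle comes from a single cheap root. The two lemmas of this section hold over both fields.

**Lemma 5** *There is an absolute constant $C_0\ge1$ such that, for each fixed $T$, the following holds with probability tending to one. If $|\alpha|=1$, $|f(\alpha)|\le T\epsilon$, and $\zeta$ is a root of $f$ nearest to $\alpha$, then $\zeta$ is not real and*

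$$
|\alpha-\zeta|\le\rho,\qquad |\alpha-\zeta|\,|f'(\zeta)|\le C_0|f(\alpha)|.
$$

PROOF: See appendix 8.3. □

In the real case we may conjugate $\alpha$ and $\zeta$, and we always do so to make $\operatorname{Im}\zeta>0$. Since $1-|\zeta|\le|\alpha-\zeta|$, the root in Lemma 5 is then outer and has cost at most $C_0T$.

For a compact set $A\subset I$, let $\Omega_n(T,A)$ be the event that

- the conclusion of Lemma 5 holds;
- $1/T\le t_*\le T/4$;
- every outer root of cost at most $C_0T$ is regular and has its argument in $A$.

By Theorem 1 and Lemmas 4 and 5, $\liminf\mathbb P(\Omega_n(T,A))$ is as close to one as we like, if we first take $T$ large and then take $I\setminus A$ of small measure.

**Lemma 6** *On $\Omega_n(T,A)$ we have $\mu(f)=(1+o(1))\,\epsilon t_*$. The same estimate holds for $|f(\alpha_*)|$, where $\alpha_*$ is the radial projection of a cheapest outer root to the circle. Consequently $n^{5/4}\mu(f)\Rightarrow\mathcal E/\Lambda$.*

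PROOF: For a regular root $\zeta$ with $\theta\in A$, the definition gives

$$
|f(z)|=(1+o(1))\,|z-\zeta|\,|f'(\zeta)|\qquad\text{for }|z-e^{i\theta}|\le R .
$$

This proves the estimate at $\alpha_*$. A point $\alpha$ that minimizes $|f|$ on the circle therefore has $|f(\alpha)|\le T\epsilon$. Its nearest root $\zeta$ is regular, with $\theta\in A$ and $|\alpha-e^{i\theta}|\le2\rho\le R$. Hence $|f(\alpha)|\ge(1+o(1))\,\epsilon t(\zeta)\ge(1+o(1))\,\epsilon t_*$. □

**Theorem 2** *Let $f$ be uniform in $\mathcal S_n$, with $\mathbb K=\mathbb C$. As $n\to\infty$,*

$$
n^{7/4}r_2(f)=n^{5/4}\mu(f)\ \Rightarrow\ c\,\mathcal E\,W_{\mathbb C}^{1/4},\qquad c=\frac{2\,\Gamma(3/4)}{\pi\,G(3/2)^2},
$$

*where $\mathcal E$ and $W_{\mathbb C}$ are independent standard exponential variables.*

PROOF: The limiting covariance of $X_K$ is $-\frac12\log|e^{i\theta}-e^{i\theta'}|$. We use the Fyodorov–Bouchaud formula, proved by Remy [13], with $\gamma=1$ in his notation. It says that the total mass of this chaos with respect to $d\theta/2\pi$ is distributed as $W_{\mathbb C}^{-1/4}/\Gamma(3/4)$. Multiplying by $2\pi\lambda$ gives

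$$
\Lambda\overset{\text{law}}{=}c^{-1}W_{\mathbb C}^{-1/4}. \tag{10}
$$

Now apply Lemma 6. □

**Remarks:**

- By [19], Theorem 2 also gives the limit law of $\min_{|z|=1}|\det(z-M)|$, where $M$ is the $n\times n$ corner of a Haar unitary matrix of size $n+1$.
- The exponent can be read from Lemma 1. The expected number of outer roots with $w|f'(\zeta)|\le x$ is about $2nx\,\mathbb E|q(1)|$, and $\mathbb E|q(1)|$ has order $n^{1/4}$.

## 5 The Radius of Stability – Real Coefficients

Two things change over the reals. The chaos lives on an interval and carries a weight at the endpoints. Also, the radius is no longer an exact multiple of $\mu(f)$.

**Theorem 3** *Let $f$ be uniform in $\mathcal S_n$, with $\mathbb K=\mathbb R$ and real perturbations. As $n\to\infty$, both $(n/2)^{5/4}\mu(f)$ and $(n/2)^{7/4}r_2(f)$ converge in distribution to $c\,\mathcal E\,W_{\mathbb R}^{1/4}$. Here $c$ is as in Theorem 2, $\mathcal E$ is standard exponential, $W_{\mathbb R}$ is the product of a Gamma$(7/8)$ and a Beta$(5/8,1/8)$ variable, and the three variables are independent.*

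PROOF: In appendix 8.4 we show that

$$
\Lambda\overset{\text{law}}{=}2^{-5/4}c^{-1}W_{\mathbb R}^{-1/4}. \tag{11}
$$

With Lemma 6, this proves the statement about $\mu(f)$.

For $\alpha=e^{i\theta}$, consider the values $\delta(\alpha)$ of the real polynomials with $\deg\delta<n$ and $\|\delta\|_2\le1$. They form a compact convex subset of $\mathbb C$, whose support function in the direction $e^{i\varphi}$ is

$$
\Big(\sum_{k<n}\cos^2(k\theta-\varphi)\Big)^{1/2}=\big(n/2+O(1/|\sin\theta|)\big)^{1/2}. \tag{12}
$$

So $r_2(f,\alpha)=(1+o(1))\sqrt{2/n}\,|f(\alpha)|$, uniformly for $\theta$ in compact subsets of $I$. For every $\alpha$ on the circle, $r_2(f,\alpha)\ge|f(\alpha)|/\sqrt n$.

On $\Omega_n(T,A)$, evaluation at $\alpha_*$ gives

$$
r_2(f)\le(1+o(1))\sqrt{2/n}\,\mu(f)<T\epsilon/\sqrt n .
$$

Hence every $\alpha$ attaining the minimum in (1) has $|f(\alpha)|\le T\epsilon$. Such a point lies within $2\rho$ of some $e^{i\theta}$ with $\theta\in A$. The uniform estimate then gives $r_2(f)\ge(1+o(1))\sqrt{2/n}\,\mu(f)$. □

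## 6 Extensions and Generalizations

### 6.1 Other Norms

Let $1/p+1/p'=1$. Put $\gamma_p=1$ for $\mathbb K=\mathbb C$. For $\mathbb K=\mathbb R$, let $\gamma_p$ be the norm of the cosine in $L^{p'}(d\theta/2\pi)$, so that $\gamma_1=1$, $\gamma_2=2^{-1/2}$ and $\gamma_\infty=2/\pi$.

**Theorem 4** *For either field, fixed $1\le p\le\infty$, and $f$ uniform in $\mathcal S_n$,*

$$
n^{9/4-1/p}\,r_p(f)\ \Rightarrow\ d^{5/4}\gamma_p^{-1}\,c\,\mathcal E\,W_{\mathbb K}^{1/4}.
$$

PROOF: It suffices to show that $\gamma_pn^{1/p'}r_p(f)/\mu(f)\to1$ in probability. By Hölder's inequality $r_p(f,\alpha)\ge n^{-1/p'}|f(\alpha)|$, with equality in the complex case.

In the real case the support function (12) becomes $\|(\cos(k\theta-\varphi))_{k<n}\|_{p'}$. Fix a small $\tau>0$. We claim that there is a finite set of angles with the following property: on any compact set avoiding them, for large $n$ and all $\varphi$, the support function lies between $(1-\tau)\gamma_pn^{1/p'}$ and $(1+\tau)\gamma_pn^{1/p'}$.

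For $p'<\infty$, approximate $|\cos|^{p'}$ uniformly by a trigonometric polynomial, of degree $L$ say. Exclude the angles with $e^{ij\theta}=1$ for some $1\le j\le L$, and sum the geometric series. For $p'=\infty$ the upper bound is trivial, and the lower bound follows from the case of a large finite exponent.

Choose $A$ to avoid the excluded angles, and repeat the last paragraph of the proof of Theorem 3. The bound $r_p(f)<T\epsilon n^{-1/p'}$ needed there holds because $\gamma_p\ge2/\pi$ and $t_*\le T/4$. Then let $\tau\to0$. □

In particular, suppose that $f$ must stay stable under all coefficient errors of size at most $2^{-b}$. The least such $b$ differs from $\frac94\log_2n$ by an amount that is bounded in probability.

### 6.2 Where Stability Is Lost

The root closest to the circle need not be the vulnerable one.

**Example 1** *For $f(z)=(z-0.9)(z+0.8)(z+0.5)$, the function $\log|f(e^{i\theta})|$ is concave in $\cos\theta$, so it is least at $z=1$ or $z=-1$. Since $f(1)=0.27$ and $|f(-1)|=0.19$, the nearest unstable polynomial vanishes at $-1$, on the side opposite the outermost root.*

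In high degree this is the rule. Scaling all roots by $x\le1$ multiplies volumes in coefficient space by $x^{n(n+1)/d}$. Hence the outermost root $\zeta_{\max}$ satisfies $n^2(1-|\zeta_{\max}|)\Rightarrow d\cdot\mathcal E$. The root that determines the radius lies much deeper.

**Theorem 5** *Fix the field, $1\le p\le\infty$ and $\tau>0$, and let $f$ be uniform in $\mathcal S_n$. With probability tending to one the following holds. If $\alpha$ is a root on the unit circle of an $l^p$-nearest unstable polynomial, and $\zeta$ is a root of $f$ nearest to $\alpha$, then*

$$
n^{-7/4-\tau}\le1-|\zeta|\le|\alpha-\zeta|\le n^{-7/4+\tau}.
$$

PROOF: Such an $\alpha$ attains the minimum in (1). As in the preceding proofs, on $\Omega_n(T,A)$ it has $|f(\alpha)|\le T\epsilon$. So $\zeta$ is regular, $|f'(\zeta)|=(1+o(1))\sigma(\theta)Y(\theta)$, and

$$
\epsilon/T\le(1-|\zeta|)\,|f'(\zeta)|\le|\alpha-\zeta|\,|f'(\zeta)|\le C_0T\epsilon .
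$$

It remains to show that $Y=n^{1/2+o(1)}$ at all outer roots with $\theta\in A$ and cost at most $C_0T$. Let $0<\beta<1/2$. Lemma 2 with $u=1\pm2\beta$ gives, uniformly on compact subsets of $I$,

$$
\begin{aligned}
\mathbb E[Y;\,Y>n^{1/2+\beta}]&\le n^{-\beta-2\beta^2}\,\mathbb EY^{1+2\beta}=O(n^{1/4-\beta^2}),\\
\mathbb E[Y;\,Y<n^{1/2-\beta}]&\le n^{\beta-2\beta^2}\,\mathbb EY^{1-2\beta}=O(n^{1/4-\beta^2}).
\end{aligned}
$$

By Lemma 4c), the expected number of those roots with $Y\notin[n^{1/2-\beta},n^{1/2+\beta}]$ tends to zero. Take $\beta<\tau$. □

## 7 Conclusions and Future Directions

For a uniformly chosen monic Schur polynomial, we have found the limit law of the radius of stability over both fields and in every $l^p$ norm. The results are asymptotic, and our proofs give no useful rate of convergence. They also rely on the recursion (2), which is special to the disc. The Hurwitz region has infinite volume, so it carries no uniform law. For the bounded domains treated in [8] the question makes sense, and we leave it open.

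**Problem 3** *Let $f$ be uniform among the monic polynomials of degree $n$ with all roots in a fixed bounded convex domain. Find the order and the limit law of its radius of stability for that domain.*

## 8 Appendix

### 8.1 Proof of Lemma 2

Estimating moments through (2) is a familiar method for circular ensembles [2, 3]. We give an argument that covers both fields. The Blaschke products $B_k=z\Phi_k/\Phi_k^*$ satisfy

$$
\Phi_{k+1}^*=\Phi_k^*\,(1-a_kB_k),\qquad
B_{k+1}=zB_k\,\frac{\overline{1-a_kB_k}}{1-a_kB_k}\quad(|z|=1). \tag{13}
$$

By (3), $\mathbb E|a_k|^2=1/k+O(k^{-2})$ and $\mathbb E|a_k|^3=O(k^{-3/2})$. In the complex case $a_k$ is rotation invariant. In the real case $\mathbb Ea_k$ is $0$ for even $k$ and $-1/(k+2)$ for odd $k$.

Fix $u,u'\in[0,2]$. Write $b=B_k(e^{i\theta})$ and $b'=B_k(e^{i\theta'})$, and put

$$
\Pi_k=Y_k(\theta)^uY_k(\theta')^{u'},\qquad S_j=ub^j+u'b'^j .
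$$

Expanding (13) gives, uniformly for $|a_k|<1$,

$$
\Pi_{k+1}/\Pi_k=1-\operatorname{Re}(a_kS_1)+\tfrac14|a_kS_1|^2+\operatorname{Re}\big(a_k^2(\tfrac14S_1^2-\tfrac12S_2)\big)+O(|a_k|^3).
$$

Its expectation over $a_k$ is

$$
1+\frac1k\Big(\frac{u^2+u'^2}{4}+\operatorname{Re}\sum_\chi c_\chi\,\chi_k\Big)+O(k^{-3/2}),
$$

where the terms $\chi_k$, their coefficients and their frequencies are as follows.

| $\chi_k$ | $c_\chi$ | $\omega_\chi$ |
|---|---|---|
| $b\,\overline{b'}$ | $uu'/2$ | $e^{i(\theta-\theta')}$ |
| $bb'$ | $uu'/2$ | $e^{i(\theta+\theta')}$ |
| $b^2$ | $u^2/4-u/2$ | $e^{2i\theta}$ |
| $b$ | $u/2$ | $e^{i\theta}$ |
| $(-1)^kb$ | $-u/2$ | $-e^{i\theta}$ |

In the complex case only the first row occurs. In the real case all rows occur, together with the primed versions of the last three.

For one such term put $x_k=\mathbb E[\Pi_k\chi_k]/\mathbb E\Pi_k$, so that $|x_k|\le1$. By (13),

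$$
\Pi_{k+1}\chi_{k+1}=\omega\,\Pi_k\chi_k\big(1+\ell_k(a_k)+O(|a_k|^2)\big),
$$

where $\ell_k$ is real-linear, with bounded coefficients independent of $a_k$. Since $\mathbb Ea_k$ and $\mathbb E|a_k|^2$ are $O(1/k)$, we get $x_{k+1}=\omega x_k+O(1/k)$. Equivalently, $(1-\omega)x_k=x_k-x_{k+1}+O(1/k)$.

Summation by parts now gives $\sum_{L\le k<m}x_k/k=O(1/(L|1-\omega|))$. Using $|x_k|\le1$ for $k<1/|1-\omega|$, we obtain

$$
\Big|\sum_{1\le k<m}\frac{x_k}{k}\Big|\le\log\min(m,|1-\omega|^{-1})+C .
$$

Multiplying the ratios $\mathbb E\Pi_{k+1}/\mathbb E\Pi_k$ therefore yields

$$
\mathbb E\Pi_m\le Cm^{(u^2+u'^2)/4}\prod_\chi\min(m,|1-\omega_\chi|^{-1})^{|c_\chi|}.
$$

The first bound of the lemma is the case $u'=0$, because $|1-e^{i\theta}||1+e^{i\theta}|=|1-e^{2i\theta}|=2|\sin\theta|$. For $u=2$ and $u'=0$ we get $\mathbb EY_m^2\le Cm\min(m,1/\sigma)$, which integrates to the second bound. For the third take $u=u'=1$. On $J^2$, only the first frequency in the table can approach $1$. □

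### 8.2 Proof of Lemma 3

Put $U_m=z\Phi_m+\eta\Phi_m^*$. In the complex case $\eta$ is uniform on the circle and independent of the $a_k$. In the real case $\eta=1$ and $m$ is odd. We use two published results.

The first is [11, Theorems 1 and 2] with $\beta=2$ and $a=b=0$, after reversing the order of the coefficients as in Appendix B there. In the complex case the zeros of $U_m$ are distributed as the eigenvalues of a Haar unitary matrix of size $m+1$. In the real case $U_m=\prod_{j\le(m+1)/2}(z^2-2x_jz+1)$, where the $x_j\in[-1,1]$ have joint density proportional to $\prod_{j<k}(x_j-x_k)^2$.

Expectations of products over these zeros are ratios of Toeplitz or Hankel determinants. The second result is their asymptotics, from [17] and [5, Theorems 1.1 and 1.20], with root exponents $1/2$ and no jumps. Let $\theta_1,\dots,\theta_\nu\in I$ be distinct, where $0\le\nu\le2$. Let $H$ be the exponential of a real linear form in finitely many power sums. In our notation those theorems say

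$$
m^{-\nu/4}\,\mathbb E\Big[H(\mathbf s(U_m))\prod_j|U_m(e^{i\theta_j})|\Big]\to
\prod_j4\lambda(\theta_j)\ \prod_{j<k}\Delta(\theta_j,\theta_k)^{-1/2}\ \mathbb EH\Big(\mathbf g-\sum_j\mathbf h_{\theta_j}\Big). \tag{14}
$$

Convergence of moment generating functions implies weak convergence, so (14) also holds for test functions.

To pass from $U_m$ to $\Phi_m$ we average over a few degrees. Let the test function $H$ depend on the first $K$ power sums. Fix $L$, let $m$ be arbitrary, and let $\ell$ range over the $L$ integers in $[K,K+2L)$ for which $m+\ell$ is odd. Put $\xi=\sum_{m\le k<m+K+2L}|a_k|$. This variable is independent of $\Phi_m$, and $\mathbb E\xi\to0$.

Iterating (2) gives, uniformly on the closed unit disc,

$$
U_{m+\ell}^*/\Phi_m^*=1+\bar\eta z^\ell B_m+O_{K,L}(\xi).
$$

The left side equals $1$ at the origin, and $z^\ell B_m$ vanishes there to order greater than $K$. So the first $K$ Taylor coefficients of its logarithm are $O_{K,L}(\xi)$. For monic $\Phi$ we have $\log\Phi^*(z)=-\sum_k\overline{s_k(\Phi)}z^k/k$ near the origin. Hence $H(\mathbf s(U_{m+\ell}))=H(\mathbf s(\Phi_m))+O(\xi)$, and

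$$
H(\mathbf s(U_{m+\ell}))\prod_j|U_{m+\ell}(e^{i\theta_j})|
=\prod_jY_m(\theta_j)\cdot\Big(H(\mathbf s(\Phi_m))\prod_j\big|1+\bar\eta e^{i\ell\theta_j}B_m(e^{i\theta_j})\big|+O(\xi)\Big).
$$

Suppose that $\pi,\theta_1,\dots,\theta_\nu$ are linearly independent over $\mathbb Q$. The mean of $|1+z|$ over the circle is $4/\pi$, and Weyl's equidistribution theorem is uniform in the starting point. So the average over $\ell$ of the last product tends to $(4/\pi)^\nu$ as $L\to\infty$, uniformly in $m$, $\eta$ and $B_m$.

Average the identity over $\ell$, take expectations, and divide by $m^{\nu/4}$. By Lemma 2, $\mathbb E\prod_jY_m(\theta_j)=O(m^{\nu/4})$. Let $m\to\infty$ and then $L\to\infty$. We find that (14) holds for $\Phi_m$, with each factor $4\lambda$ replaced by $\pi\lambda$. □

### 8.3 Proof of Lemma 5

We first show that, with probability tending to one,

$$
\max_{|z|=1}|f|\le n^2,\qquad
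\int_0^{2\pi}|f(e^{i\theta})|^{-2}d\theta\le n\log n,\qquad
|f(\pm1)|\ge1/n\ \text{ if }\mathbb K=\mathbb R. \tag{15}
$$

The first bound follows from Lemma 2 and Markov's inequality, since $\max|f|^2\le\frac{n+1}{2\pi}\int|f|^2$.

For the second we use the Bernstein–Szegő identity [15],

$$
\frac1{2\pi}\int_0^{2\pi}|\Phi_n(e^{i\theta})|^{-2}d\theta=\prod_{k<n}(1-|a_k|^2)^{-1}.
$$

By (3), the logarithm of the product is a sum of independent terms, with mean $\log n+O(1)$ and bounded variance. Chebyshev's inequality applies.

For the third, $\log\Phi_n(1)=\sum_{k<n}\log(1-a_k)$. The $k$-th term has mean $(-1)^{k+1}/(2k)+O(k^{-3/2})$ and variance $O(1/k)$. So the sum has mean $O(1)$ and variance $O(\log n)$, and Chebyshev's inequality applies again. The point $-1$ follows from the symmetry $f(z)\mapsto(-1)^nf(-z)$.

Now assume (15), let $n$ be large, and put $y=|f(\alpha)|\le T\epsilon$. By Bernstein's inequality, $|f'|\le n^3$ on the circle. So $|f|\le2y$ on an arc of length $2y/n^3$, and the integral bound in (15) forces $y\ge n^{-5}$. On the disc $|z-\alpha|\le1/n$ we therefore have

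$$
|f(z)|\le(1+1/n)^nn^2\le n^8y .
$$

Since $nR=n^{-1/3}$, Jensen's formula shows that $f$ has at most $24$ roots $\zeta_j$ in $|z-\alpha|\le R$. Write

$$
f(z)=f(\alpha)\,h(z)\prod_j\frac{z-\zeta_j}{\alpha-\zeta_j}.
$$

On $|z-\alpha|=1/n$ each factor of the product has modulus at least one. Thus $|h|\le n^8$ on and inside that circle. Also $h(\alpha)=1$, and $h$ has no zeros in $|z-\alpha|\le R$. Harnack's inequality for $8\log n-\log|h|$ gives

$$
\log|h(z)|\le32(\rho/R)\log n\le\log2\qquad\text{for }|z-\alpha|\le2\rho .
$$

Put $\ell=\min(|\alpha-\zeta|,\rho)$. As $\zeta$ is a nearest root, each factor of the product has modulus at most $3$ on $|z-\alpha|\le2\ell$. With $C_0=2\cdot3^{24}$ we get

$$
|f(z)|\le C_0\,y\qquad\text{for }|z-\alpha|\le2\ell. \tag{16}
$$

This disc contains an arc of the unit circle of length $\ell$. So (15) gives

$$
\ell\le C_0^2y^2\,n\log n\le C_0^2T^2n^{-3/2}\log n<\rho .
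$$

Hence $\ell=|\alpha-\zeta|$. Cauchy's estimate on $|z-\zeta|\le\ell$, together with (16), gives $\ell|f'(\zeta)|\le C_0y$.

In the complex case, almost surely no root is real. In the real case, if $\zeta$ were real, then $1$ or $-1$ would lie in the disc of (16). Since $C_0T\epsilon<1/n$, this would contradict (15). □

### 8.4 Proof of Formula (11)

Substitute $y=(1-\cos\theta)/2$. The covariance $-\frac12\log\Delta$ becomes $-\frac12\log(4|y-y'|)$, and

$$
\Lambda=2^{-5/2}G(3/2)^2\,\mathcal M,
$$

where $\mathcal M$ is the mass of this chaos on $[0,1]$ against $(y(1-y))^{-5/8}dy$.

Adding an independent Gaussian constant of variance $\log2$ to the field changes the covariance to $-\frac12\log|y-y'|$. It multiplies $\mathbb E\mathcal M^u$ by $2^{(u^2-u)/2}$. The resulting chaos is that of [14, Theorem 1.1] with $\gamma=1$ and $a=b=-5/8$. For $u<5/2$ and $x=5/4-u/2$, that theorem gives

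$$
2^{(u^2-u)/2}\,\mathbb E\mathcal M^u=C_1C_2^u\,\frac{\Gamma_2(x)^2\,\Gamma_2(x+\frac34)\,\Gamma_2(x+\frac54)}{\Gamma_2(2x)} \tag{17}
$$

with positive constants $C_1,C_2$. Here $\Gamma_2$ is the double gamma function written $\Gamma_{1/2}$ in [14]. By its defining integral,

$$
(\log\Gamma_2)'''(x)=-\int_0^\infty\frac{t^2e^{-xt}\,dt}{(1-e^{-t/2})(1-e^{-2t})}.
$$

On the other hand, the moments of the Gamma and Beta laws give

$$
\mathbb E\,W_{\mathbb R}^{-u/4}=\frac{\Gamma(3/4)}{\Gamma(5/8)\Gamma(7/8)}\cdot\frac{\Gamma(\frac x2)\,\Gamma(\frac x2+\frac14)}{\Gamma(\frac x2+\frac18)}. \tag{18}
$$

Take logarithms in (17) and (18) and differentiate three times in $x$. With $v=e^{-t/4}$, the results are the integrals of $-t^2e^{-xt}$ against the left and right sides of

$$
\frac{2+v^3+v^5}{(1-v^2)(1-v^8)}-\frac1{(1-v)(1-v^4)}=\frac{1-v+v^2}{1-v^8}.
$$

This is an identity of rational functions. Therefore $\mathbb E\mathcal M^u=e^{Q(u)}\,\mathbb EW_{\mathbb R}^{-u/4}$ for a polynomial $Q$ of degree at most two, with $Q(0)=0$.

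The Euler and Selberg integrals give

$$
\mathbb E\mathcal M=\frac{\Gamma(3/8)^2}{\Gamma(3/4)},\qquad
\mathbb E\mathcal M^2=\frac{\Gamma(1/8)^2\,\Gamma(3/8)^2}{2\,\Gamma(1/4)\,\Gamma(3/4)}.
$$

We compare these with (18), using

$$
\Gamma(\tfrac38)\Gamma(\tfrac78)=2^{1/4}\sqrt\pi\,\Gamma(\tfrac34),\qquad
\Gamma(\tfrac18)\Gamma(\tfrac38)\Gamma(\tfrac58)\Gamma(\tfrac78)=2\sqrt2\,\pi^2 .
$$

The result is $e^{Q(1)}=C_3$ and $e^{Q(2)}=C_3^2$, where $C_3=2^{1/4}\pi/\Gamma(3/4)$. So $Q$ is linear. The variables $\mathcal M$ and $C_3W_{\mathbb R}^{-1/4}$ thus have the same moments for all real $u$ near zero, and hence the same law. Finally $2^{-5/2}G(3/2)^2C_3=2^{-5/4}c^{-1}$, which proves (11). □
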